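# From each channel according to its ability: the price of dynamic range in multi-channel sparse recovery with an imprecise dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a dictionary is known only approximately, the average case guarantees for multi-channel greedy algorithms restrict the dynamic range of the coefficients, however many channels are available. We ask whether channels can buy dynamic range, and at what rate. Suppose that every atom of a well conditioned dictionary of polynomial size is known up to an angle $\theta<\pi/4$, and that $S$ atoms are active, with Gaussian coefficients of dynamic range $R$. For $R<\cot\theta$, thresholding needs logarithmically many channels. We show that beyond this point the number of channels that is necessary and sufficient to recover the support climbs a staircase. Away from the jumps, and up to constant factors, it equals
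$$S^{1-1/k}(\log S)^{1/k},\qquad k=\left\lceil \frac{\arcsin(\tan\theta)}{\arcsin(1/R)}\right\rceil .$$
The upper bound is attained by a polynomial time variant of thresholding. The lower bound holds for all algorithms and for every sensing dictionary with a small isometry constant.

**Key-words:** joint sparsity, multichannel data, dictionary mismatch, dynamic range, thresholding, Chebyshev polynomials, minimax lower bound.

## 1 Introduction

Sparse models explain a signal by a few atoms from a dictionary, and most recovery guarantees take this dictionary for granted. In source separation and dictionary learning, however, one only has an estimate of it. Strong atoms then leak into the directions of atoms that are absent, and the leak can be larger than a weak atom that is present.

Gribonval, Rauhut, Schnass and Vandergheynst [7] studied this effect for $N$ channels which share a support of size $S$ and have Gaussian coefficients. They proved that $p$-thresholding and $p$-SOMP fail with a probability that tends to zero as $N$ grows, provided the dynamic range is small enough [7, Theorems 5.2 and 7.1]. The admissible range does not depend on $N$. Later work refined the analysis for a known dictionary [4], treated the mismatch as a worst case perturbation [3, 9], and compared the two algorithms under mismatch for a single channel [15]. At the other extreme, once $N\ge S$ the data reveal the span of the active atoms, and the subspace method MUSIC [6, 12] is indifferent to the dynamic range.

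This leaves a question which, to our knowledge, has not been raised: *with an imprecise dictionary, how many channels does a given dynamic range cost?* We determine this number up to a constant factor.

Some of our ingredients come from statistics. Kong and Valiant [10, 11] estimate polynomial functionals of a covariance matrix by chains of distinct samples and combine these estimates with polynomial approximation. The exponent $1-1/k$ for degree $k$ appears in their work, and our algorithm borrows their idea. For the noise variance in regression they also prove lower bounds, which identify the relevant $k$ up to a constant factor [11, Theorem 2]. The duality between polynomial approximation and moment matching is a standard source of lower bounds [1, 13, 16], used recently for quantum spectrum estimation [5]. Fourier methods were applied to Wishart matrices at similar scales in [2]. Here we need the exact value of $k$ and the exact power of the logarithm. They come from an explicit extremal pair of measures and a comparison inequality for rare events, Proposition 5.3.

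### 1.1 Signal model

Let $\mathbf\Phi=(\varphi_j)$ and $\mathbf\Psi=(\psi_j)$ be real $d\times K$ matrices with unit norm columns. The synthesis dictionary $\mathbf\Phi$ is unknown, and the sensing dictionary $\mathbf\Psi$ is our estimate of it. As in [7, Section 7], we observe
$$Y=\mathbf\Phi_\Lambda\Sigma^{1/2}U,\qquad \Sigma=\operatorname{diag}(\sigma_i^2)_{i\in\Lambda},\quad |\Lambda|=S,$$
where $U$ is an $S\times N$ standard Gaussian matrix. The columns of $Y$ are independent with covariance $\Gamma=\mathbf\Phi_\Lambda\Sigma\mathbf\Phi_\Lambda^\star$.

We denote by $\mathcal M=\mathcal M(\mathbf\Psi,S,\theta,R,\delta)$ the class of all models $(\mathbf\Phi,\Lambda,\Sigma)$ with $|\Lambda|=S$ and
$$\langle\varphi_j,\psi_j\rangle\ge\cos\theta\ \text{ for all } j,\qquad R^{-1}\le\sigma_i\le1\ \text{ for } i\in\Lambda,\qquad \delta_{S+1}(\mathbf\Phi)\le\delta .$$
The isometry constant $\delta_{S+1}$ is recalled in Section 2. We assume $0<\theta<\pi/4$ throughout, since otherwise one vector can be an admissible version of two orthogonal atoms.

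### 1.2 Recovery problem

An estimator is any measurable, possibly randomised, rule which guesses $\Lambda$ from $Y$, $\mathbf\Psi$ and the parameters of $\mathcal M$.

**Greedy algorithms.** The $p$-thresholding algorithm keeps the $S$ atoms with the largest $\|\psi_j^\star Y\|_p$. If $\mathbf\Psi$ is an orthonormal basis, $p$-SOMP run with $\mathbf\Psi$ returns the same set.

Neither algorithm can pass $R=\cot\theta$. To see this, obtain $\mathbf\Phi$ by rotating the pairs $(\psi_1,\psi_2)$ and $(\psi_3,\psi_4)$ through the angle $\theta$. Let $1,3\in\Lambda$ and $2,4\notin\Lambda$, with $\sigma_1=1$ and $\sigma_3=1/R$. The rows $\psi_2^\star Y$ and $\psi_3^\star Y$ are independent, with standard deviations $\sin\theta$ and $R^{-1}\cos\theta$. For $R>\cot\theta$ the wrong one wins with probability above $1/2$, for all $N$ and $p$.

**Chebyshev thresholding.** Let $T_k$ be the Chebyshev polynomial of degree $k$ and set
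$$P_k(x)=\frac{1-T_k(1-2x)}2=\sum_{j=1}^kc_jx^j .$$
For $x\in[0,1]$ we have $P_k(x)=\sin^2(k\arcsin\sqrt x)$. Given a scale $\rho>0$, split the channels into blocks $Y_1,\dots,Y_k$ of $n=\lfloor N/k\rfloor$ columns and put $\hat\Gamma_j=Y_jY_j^\star/(n\rho^2)$. *Chebyshev thresholding of degree $k$* keeps the $S$ sensing atoms with the largest score
$$\hat{\mathcal S}(\psi)=\max_{0\le a\le1}\ \sum_{j=1}^kc_ja^j\,\psi^\star\hat\Gamma_1\cdots\hat\Gamma_j\psi. \tag{1.1}$$
It needs only $\mathbf\Psi^\star Y$, the Gram matrix $Y^\star Y$, and the maximum of one univariate polynomial per atom. For $k=1$ it is $2$-thresholding.

## 2 Technical tools and notations

The letters $c,C$ denote positive absolute constants which may change from line to line. A star denotes transposition, without conjugation. For matrices, $\|\cdot\|$ is the spectral norm.

### 2.1 Babel function and isometry constants

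Following [7], we write
$$\beta=\min_{i\in\Lambda}\langle\varphi_i,\psi_i\rangle,\qquad \mu_2(\Lambda)=\max_{\ell\notin\Lambda}\|\mathbf\Phi_\Lambda^\star\psi_\ell\|_2,\qquad \delta_\Lambda=\|\mathbf\Phi_\Lambda^\star\mathbf\Phi_\Lambda-I\|,$$
and $\delta_S(\mathbf\Phi)=\max_{|\Lambda|=S}\delta_\Lambda$. For $\ell\notin\Lambda$ we have $\|\mathbf\Phi_\Lambda^\star\varphi_\ell\|_2\le\delta_{S+1}(\mathbf\Phi)$. Splitting $\psi_\ell$ along $\varphi_\ell$ and its orthogonal complement shows that every model in $\mathcal M$ satisfies
$$\beta\ge\cos\theta,\qquad \mu_2(\Lambda)\le\delta+\sqrt{1+\delta}\,\sin\theta,\qquad\|\Gamma\|\le1+\delta. \tag{2.1}$$

### 2.2 Products of Wishart matrices

One estimate serves both halves of the paper. The upper bound applies it to Gram matrices of atom coefficients, and the lower bound to Gram matrices of channels. Its routine proof is in Appendix A.

**Lemma 2.1.** *Let $Z$ be an $m\times n$ standard Gaussian matrix, $u,v\in\mathbb R^n$ unit vectors, and $r\le m/16$ a positive integer.*

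*(a) The matrix $D=I-Z^\star Z/m$ satisfies*
$$\|u^\star Dv\|_{L^r}\le C\sqrt{r/m},\qquad \big\|\|Dv\|_2\big\|_{L^r}\le C\sqrt{(n+r)/m}.$$

*(b) If $n\le m/2$, the matrix $D=(m-n-1)(Z^\star Z)^{-1}-I$ satisfies $\|u^\star Dv\|_{L^r}\le C\sqrt{r/m}$.*

For independent random matrices $D_1,\dots,D_j$, conditioning successively on the factors to the right gives
$$\|u^\star D_1\cdots D_jv\|_{L^r}\le\sup_{u',v'}\|u'^\star D_1v'\|_{L^r}\prod_{i=2}^j\sup_{v'}\big\|\|D_iv'\|_2\big\|_{L^r}, \tag{2.2}$$
where all vectors are deterministic and of unit norm.

## 3 Main results

Define
$$\alpha=\arcsin(\tan\theta),\qquad R_k=\frac1{\sin(\alpha/k)}\quad(k\ge1).$$
Then $R_1=\cot\theta$. Below this value, and for small $\delta$, ordinary thresholding succeeds with $O(\log K)$ channels [7, Theorem 5.2]. Our first result describes what happens above it.

**Theorem 3.1** (The staircase). *Let $k\ge2$, $R_{k-1}<R<R_k$ and $B>1$. There are $\delta_0,c_0,C_0,S_0>0$, depending only on $\theta,R,B$, with the following property. Let $S\ge S_0$, $0\le\delta\le\delta_0$, and let $\mathbf\Psi$ be any dictionary with*
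$$2S<K\le S^B,\qquad\delta_{2S+1}(\mathbf\Psi)\le\delta/4. \tag{3.1}$$

*(a) If $N\ge C_0\,S^{1-1/k}(\log S)^{1/k}$, then for every model in $\mathcal M$, Chebyshev thresholding of degree $k$ with $\rho=\sqrt{1+\delta}$ recovers $\Lambda$ with probability at least $1-1/S$.*

*(b) If $N\le c_0\,S^{1-1/k}(\log S)^{1/k}$, then for every estimator there is a model in $\mathcal M$ under which it recovers $\Lambda$ with probability at most $S^{-1/3}$.*

The case $k=2$ shows that the dynamic range granted to thresholding in [7] is optimal among all methods that use $o(\sqrt{S\log S})$ channels. With more channels it is no longer optimal, although the greedy algorithms cannot exploit them. For $\theta=30^\circ$ the first steps are as follows.

| Dynamic range $R$ | Order of the number of channels |
|---|---|
| $1$ to $1.73$ | at most $\log S$ |
| $1.74$ to $3.30$ | $S^{1/2}(\log S)^{1/2}$ |
| $3.31$ to $4.90$ | $S^{2/3}(\log S)^{1/3}$ |
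| $4.91$ to $6.52$ | $S^{3/4}(\log S)^{1/4}$ |

The lower bound does not rely on a badly chosen $\mathbf\Psi$. It applies to orthonormal bases, even with $\delta=0$, to the Dirac-DCT dictionary for $S\le c\delta\sqrt d$, and to random dictionaries in the compressed sensing regime.

Our estimates are explicit in $k$, so we can also fix the number of channels and ask for the largest affordable dynamic range.

**Theorem 3.2** (The rate of exchange). *Let $B>1$. There are $\delta_0,S_0>0$, depending only on $\theta,B$, such that the following holds for $S\ge S_0$, $0\le\delta\le\delta_0$ and every $\mathbf\Psi$ satisfying (3.1). Suppose $\sqrt S\le N\le S/\log^2S$ and put*
$$\lambda=\frac{\log S}{\log(S/N)} .$$

*(a) If $1\le R\le\lambda/(32\theta)$, Chebyshev thresholding of a suitable degree succeeds with probability at least $1-1/S$ throughout $\mathcal M$.*

*(b) If $R\ge13\lambda/\theta$, every estimator succeeds with probability at most $S^{-1/3}$ for some model in $\mathcal M$.*

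Thus even $S/\log^2S$ channels improve on the range of plain thresholding only by a factor of order $\log S/\log\log S$. With $S$ channels there is no restriction at all. The range of $Y$ is then almost surely that of $\mathbf\Phi_\Lambda$, and by (2.1) the lengths of the projections of the $\psi_j$ onto it separate $\Lambda$ from its complement when $\delta$ is small.

## 4 Average case analysis for Chebyshev thresholding

### 4.1 Spirit of the proof

Each sensing atom has a spectral measure with respect to $\Gamma$. Suppose $\mathbf\Phi$ is orthonormal. For an absent atom this measure has mass at least $\cos^2\theta$ at $0$, and for a present atom it has that mass at $\sigma_i^2$. Thresholding compares the means of these measures, which the remaining mass can dominate.

It is better to integrate a polynomial that stays in $[0,1]$ and climbs from zero as fast as possible. With $P_k$, the weakest present atom scores at least $\cos^2\theta\,P_k(R^{-2})$ and an absent atom at most $\sin^2\theta$. These values agree at $R=R_k$. The parameter $a$ in (1.1) prevents a stronger atom from falling into a zero of $P_k$.

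### 4.2 The score with infinitely many channels

Assume $\|\Gamma\|\le1$ and $\delta_\Lambda<1$, and put $\mathcal S(\psi)=\max_{0\le a\le1}\psi^\star P_k(a\Gamma)\psi$.

**Lemma 4.1.** *Suppose $\beta>0$ and let $\tau=\sin\min\{\pi/2,\,k\arcsin\sigma_{\min}\}$. For $i\in\Lambda$ and $\ell\notin\Lambda$,*
$$\sqrt{\mathcal S(\psi_i)}\ge\beta\tau-6\delta_\Lambda,\qquad\sqrt{\mathcal S(\psi_\ell)}\le\frac{\mu_2(\Lambda)}{\sqrt{1-\delta_\Lambda}} .$$

*Proof.* Since $P_k(0)=0$ and $0\le P_k\le1$ on $[0,1]$, the matrix $P_k(a\Gamma)$ lies between $0$ and the orthogonal projection onto the range of $\mathbf\Phi_\Lambda$. This gives the second bound.

For the first, we show that $\varphi_i$ is almost an eigenvector of $\Gamma$, uniformly in the dynamic range. Let $M=\mathbf\Phi_\Lambda^\star\mathbf\Phi_\Lambda$. For $s>0$, the identity $(\Gamma+sI)\mathbf\Phi_\Lambda=\mathbf\Phi_\Lambda(\Sigma M+sI)$ yields
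$$\mathbf\Phi_\Lambda^\star(\Gamma+sI)^{-1}\mathbf\Phi_\Lambda=(\Sigma+sM^{-1})^{-1}.$$
Let $\nu$ be the spectral measure of $\Gamma/\sigma_i^2$ at $\varphi_i$. Letting $s\to0$ gives $\int t^{-1}d\nu=1$.

Next, $M^{-1}\preceq(2I-M)/(1-\delta_\Lambda^2)$, so $(M^{-1})_{ii}\le(1-\delta_\Lambda^2)^{-1}$. Take $s=\sigma_i^2$ and use $(A^{-1})_{ii}\ge1/A_{ii}$ for positive definite $A$:
$$\int\frac{d\nu}{1+t}\ge\frac1{1+(M^{-1})_{ii}}\ge\frac{1-\delta_\Lambda^2}2 .$$
Hence the function $\eta(t)=\frac{(1-t)^2}{t(1+t)}=\frac1t+1-\frac4{1+t}$ satisfies
$$\int\eta\,d\nu\le2\delta_\Lambda^2. \tag{4.1}$$

Let $g(z)=|\sin(k\arcsin z)|$ and $z_0=\min\{\sigma_i,\sin\frac\pi{2k}\}$, so that $g(z_0)\ge\tau$. We claim that
$$|g(z_0\sqrt t)-g(z_0)|^2\le15\,\eta(t)\qquad\text{whenever }0<z_0\sqrt t\le1. \tag{4.2}$$
For $t\ge3/2$ the left side is at most $1$ and $\eta(t)\ge\eta(3/2)=1/15$. For $t\le3/2$, the function $g$ is $2k$-Lipschitz between the two points. Indeed, $g(z)=z$ if $k=1$, and both points are at most $\sqrt3/2$ if $k\ge2$. As $kz_0\le\pi/2$, the left side is at most $\pi^2(1-\sqrt t)^2$. Since $\eta(t)\ge(1-\sqrt t)^2/t$ and $\frac32\pi^2<15$, the claim follows.

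Choose $a=z_0^2/\sigma_i^2\le1$ and set $A=g(\sqrt{a\Gamma})$, so that $A^2=P_k(a\Gamma)$. By (4.1) and (4.2), $\|A\varphi_i-g(z_0)\varphi_i\|_2\le\sqrt{30}\,\delta_\Lambda$. Therefore
$$\sqrt{\mathcal S(\psi_i)}\ge\|A\psi_i\|_2\ge\langle A\varphi_i,\psi_i\rangle\ge\beta\tau-6\delta_\Lambda.\qquad\square$$

### 4.3 A general recovery result

The next theorem concerns a single support and requires no global isometry condition.

**Theorem 4.2.** *Let $\|\Gamma\|\le\rho^2$, $\delta_\Lambda<1$, $k\ge1$ and $0<\varepsilon<1$. Suppose*
$$0<\gamma\le\beta\sin\min\Big\{\frac\pi2,\,k\arcsin\frac{\sigma_{\min}}\rho\Big\}-\frac{\mu_2(\Lambda)}{\sqrt{1-\delta_\Lambda}}-6\delta_\Lambda, \tag{4.3}$$
*and put $L=\gamma^{-4}\lceil\log(K/\varepsilon)\rceil$. If*
$$N\ge Ck\,S^{1-1/k}L^{1/k}+C^kL, \tag{4.4}$$
*then Chebyshev thresholding of degree $k$ recovers $\Lambda$ with probability at least $1-\varepsilon$.*

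For $k=1$, $\delta_\Lambda=0$ and $\rho=\sigma_{\max}$, the right side of (4.3) is positive exactly when $\beta\sigma_{\min}>\mu_2(\Lambda)\sigma_{\max}$. This is the noiseless condition of [7, Theorem 5.2].

*Proof.* Rescale so that $\rho=1$. By Lemma 4.1, $\mathcal S(\psi_i)-\mathcal S(\psi_\ell)\ge\gamma^2$ for $i\in\Lambda$ and $\ell\notin\Lambda$. It suffices to show that every score is estimated with error less than $\gamma^2/2$.

Let $r=\lceil\log(K/\varepsilon)\rceil$. By (4.4), $r\le n/16$. Write $\hat\Gamma_i=F(Z_i^\star Z_i/n)F^\star$, where $F=\mathbf\Phi_\Lambda\Sigma^{1/2}$ has norm at most one and the $Z_i$ are independent $n\times S$ standard Gaussian matrices. For unit vectors $u,v$, Lemma 2.1(a) gives
$$\|u^\star(\hat\Gamma_i-\Gamma)v\|_{L^r}\le C\sqrt{r/n},\qquad\big\|\|\hat\Gamma_iv\|_2\big\|_{L^r}\le C\sqrt{1+S/n}.$$
Apply (2.2) to each term of
$$\hat\Gamma_1\cdots\hat\Gamma_j-\Gamma^j=\sum_{i=1}^j\Gamma^{i-1}(\hat\Gamma_i-\Gamma)\hat\Gamma_{i+1}\cdots\hat\Gamma_j .$$
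All roots of $P_k$ lie in $[0,1]$, so $\sum_j|c_j|=|P_k(-1)|\le6^k$. We obtain
$$\|\hat{\mathcal S}(\psi)-\mathcal S(\psi)\|_{L^r}\le C^k\sqrt{\frac rn}\,\max\Big\{1,\frac Sn\Big\}^{(k-1)/2}.$$
If the constant in (4.4) is large enough, the right side is at most $\gamma^2/(2e)$. The first term of (4.4) handles $n\le S$, and the second handles $n>S$. By Markov's inequality, each score has error at least $\gamma^2/2$ with probability at most $e^{-r}\le\varepsilon/K$. A union bound over the atoms finishes the proof. $\square$

## 5 Lower bound for all algorithms

**Theorem 5.1.** *Let $k\ge2$ and $R\ge R_{k-1}$, and define $\vartheta\in(0,\theta]$ by*
$$\tan\vartheta=\sin\big((k-1)\arcsin(1/R)\big).$$
*Suppose $K>2S$ and $4\delta_{2S+1}(\mathbf\Psi)\le\delta\le\theta-\vartheta$. Put $m=\lfloor\theta^2S/(100k)\rfloor$. If $m\ge C$ and*
$$N\le c\,m^{1-1/k}(\log m)^{1/k},$$
*then every estimator recovers $\Lambda$ with probability at most $2/\sqrt m$ for some model in $\mathcal M$.*

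### 5.1 Spirit of the proof

Set $q=k-1$. We choose $m$ suspect atoms, exactly one of which is present. The leaks are arranged so that the spectral measures of a present and an absent suspect share their first $q$ moments. We then hide the directions that cause the leaks by a uniformly random rotation of a subspace of dimension proportional to $S$. This subspace is spread over so many atoms that each of them moves only slightly.

After the rotation, an observer learns only the correlations with the suspects and a Gram matrix of the channels. We interpolate between the two measures and compute the derivative of the law of these data exactly. Because the moments agree, the derivative is expressed by a product of $q$ small independent matrices.

### 5.2 Two measures with the same moments

Let $x_*=R^{-2}$ and $x_j=\sin^2\frac{j\pi}{2q}$ for $0\le j\le q$. Since $q\arcsin(1/R)\le\alpha<\pi/2$,
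$$0=x_0<x_*<x_1<\dots<x_q=1.$$
Call these $q+2$ numbers the *levels*. Let
$$w_j=\prod_{0\le i\le q,\ i\ne j}\frac{x_*-x_i}{x_j-x_i}$$
be the Lagrange weights for evaluation at $x_*$. Denoting the unit point mass at $x$ by $[x]$, define
$$\nu_0=\cos^2\vartheta\Big([0]+\sum_{j\text{ odd}}w_j[x_j]\Big),\qquad\nu_1=\cos^2\vartheta\Big([x_*]+(1-w_0)[0]-\sum_{j\ge2\text{ even}}w_j[x_j]\Big).$$
We write $\nu(x)$ for the mass of $\nu$ at $x$.

**Lemma 5.2.** *Both $\nu_0$ and $\nu_1$ are probability measures. Moreover $0<w_0<1$, $w_1\ge x_*/x_1$, and for every purely imaginary $z$,*
$$\int\frac{x}{1+xz}\,d(\nu_1-\nu_0)(x)=\cos^2\vartheta\,\frac{w_0x_*}{1+x_*z}\prod_{j=1}^q\frac{x_jz}{1+x_jz}. \tag{5.1}$$

*Proof.* The bounds follow from
$$w_0=\prod_{j\ge1}\Big(1-\frac{x_*}{x_j}\Big),\qquad w_1=\frac{x_*}{x_1}\prod_{j\ge2}\frac{x_j-x_*}{x_j-x_1}.$$
For $j\ge1$ the sign of $w_j$ is $(-1)^{j-1}$, so both measures are nonnegative. The polynomial $P_q$ equals $1$ at the odd nodes and $0$ at the even ones. Hence $\sum_{j\text{ odd}}w_j=P_q(x_*)=\tan^2\vartheta$, and $\nu_0$ has mass one. So has $\nu_1$, because $\sum_jw_j=1$ and
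$$\nu_1-\nu_0=\cos^2\vartheta\Big([x_*]-\sum_{j=0}^qw_j[x_j]\Big).$$

Let $Q$ be the polynomial of degree at most $q$ that interpolates $x/(1+xz)$ at $x_0,\dots,x_q$. Then $x-(1+xz)Q(x)$ is a constant multiple of $\prod_{j=0}^q(x-x_j)$. For $z\neq0$, evaluation at $x=-1/z$ shows that the constant is $\prod_{j\ge1}\frac{-z}{1+x_jz}$. Evaluation at $x_*$ gives (5.1), and the case $z=0$ follows by continuity. $\square$

### 5.3 A comparison inequality

Let $\nu_t=(1-t)\nu_0+t\nu_1$. Take standard Gaussian vectors $g_x\in\mathbb R^N$, one for each level, and standard Gaussian $m\times N$ matrices $Z_1,\dots,Z_q$, all independent. Set
$$a(t)=\sum_x\sqrt{x\,\nu_t(x)}\;g_x,\qquad G=\sum_xx\,g_xg_x^\star+\sum_{j=1}^qx_jZ_j^\star Z_j .$$

**Proposition 5.3.** *Let $r$ be an integer with $1\le r\le N\le m/16$. For every measurable $F$ with values in $[0,1]$,*
$$\big(\mathbb EF(a(1),G)\big)^{1/r}\le\big(\mathbb EF(a(0),G)\big)^{1/r}+C^k\sqrt{\frac{N^k}{r\,m^{k-1}}} .$$

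*Proof.* Define
$$D_1=(m-N-1)(Z_1^\star Z_1)^{-1}-I,\qquad D_j=I-Z_j^\star Z_j/m\quad(2\le j\le q),$$
$$T=g_{x_*}^\star D_1\cdots D_q\,g_{x_1},\qquad\kappa=w_0\sqrt{\frac{x_*}{x_1w_1}} .$$
By Lemma 5.2, $\kappa\le1$. We claim that for every bounded measurable $F$, the function $f(t)=\mathbb EF(a(t),G)$ satisfies
$$f(t)-f(0)=\int_0^t\frac{\kappa\,\mathbb E[T\,F(a(u),G)]}{2\sqrt{u(1-u)}}\,du. \tag{5.2}$$
Both sides are integrals of $F$ against finite signed measures. By uniqueness of the Fourier transform, it is enough to consider
$$F(a,G)=\exp\big(\mathrm i\,\xi^\star a-\tfrac12\operatorname{tr}HG\big),$$
with $\xi\in\mathbb R^N$ and $H$ symmetric and purely imaginary.

Put $J_x=(I+xH)^{-1}$. These matrices are symmetric and commute with each other and with $H$. Gaussian integration gives
$$f(t)=f_H\exp\Big(-\frac12\sum_xx\,\nu_t(x)\,\xi^\star J_x\xi\Big),$$
where $f_H$ does not depend on $t$. Applying (5.1) to the eigenvalues of $H$, we get
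$$f'(t)=-\tfrac12\cos^2\vartheta\;w_0x_*\,\Theta f(t),\qquad\Theta:=\xi^\star J_{x_*}\prod_{j=1}^q(x_jHJ_{x_j})\,\xi. \tag{5.3}$$

On the other hand, $F(a(t),G)$ is a product of factors, each depending on just one $g_x$ or one $Z_j$, and $T$ is multilinear in $g_{x_*},D_1,\dots,D_q,g_{x_1}$. Thus $\mathbb E[TF]/f(t)$ is obtained by replacing each argument of $T$ by its mean under the normalised weight given by its own factor. These means are
$$g_x\mapsto\mathrm i\sqrt{x\,\nu_t(x)}\,J_x\xi,\qquad D_1\mapsto x_1H,\qquad D_j\mapsto I-J_{x_j}=x_jHJ_{x_j}\quad(j\ge2).$$
The first follows by completing the square. For the others, take first a real $H\succ-I$. The weight then makes the rows of $Z_j$ Gaussian with covariance $J_{x_j}$. So $Z_j^\star Z_j$ has mean $mJ_{x_j}$, and its inverse has mean $J_{x_j}^{-1}/(m-N-1)$, see [8, 14]. These identities extend analytically to all symmetric $H$ with $\operatorname{Re}H\succ-I$.

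Since $\nu_t(x_*)=t\cos^2\vartheta$ and $\nu_t(x_1)=(1-t)w_1\cos^2\vartheta$, we find
$$\mathbb E[TF]=-\cos^2\vartheta\,\sqrt{t(1-t)\,x_*x_1w_1}\;\Theta f(t).$$
Comparison with (5.3) proves (5.2).

Now let $0\le F\le1$. Hölder's inequality gives $|\mathbb E[TF]|\le\|T\|_{L^r}f(t)^{1-1/r}$. By (5.2), for every $\epsilon>0$ the function $(f+\epsilon)^{1/r}$ is absolutely continuous, with derivative at most $\|T\|_{L^r}/(2r\sqrt{t(1-t)})$. Integrating and letting $\epsilon\to0$ yields
$$f(1)^{1/r}\le f(0)^{1/r}+\frac\pi{2r}\|T\|_{L^r}.$$
Finally, $\big\|\|g_x\|_2\big\|_{L^r}\le C\sqrt N$ because $r\le N$. Conditioning on $g_{x_*},g_{x_1}$ and using (2.2) with Lemma 2.1, we obtain
$$\|T\|_{L^r}\le C^kN\sqrt{\frac rm}\Big(\frac Nm\Big)^{(q-1)/2}=C^k\sqrt{\frac{rN^k}{m^{k-1}}}.\qquad\square$$

### 5.4 Proof of Theorem 5.1

An estimator may discard channels, so we can assume $N=\lfloor c\,m^{1-1/k}(\log m)^{1/k}\rfloor$. For small $c$ and large $m$, we then have $\log m\le N\le m/16$.

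**Orthonormalisation.** Fix a set $\mathcal I$ of $2S$ indices and put $\delta'=\delta/4<1/5$. Let $\mathbf E=(e_j)$ be obtained from $\mathbf\Psi$ by replacing $\mathbf\Psi_{\mathcal I}$ with its polar factor $\mathbf\Psi_{\mathcal I}(\mathbf\Psi_{\mathcal I}^\star\mathbf\Psi_{\mathcal I})^{-1/2}$. The vectors $e_j$, $j\in\mathcal I$, are orthonormal, and $\|\mathbf E-\mathbf\Psi\|\le\delta'$. Any $S+1$ columns of $\mathbf E$ have singular values in $[1-2\delta',1+\frac32\delta']$. Consequently
$$\delta_{S+1}(\mathbf E)\le\delta,\qquad\angle(e_j,\psi_j)\le\delta/2. \tag{5.4}$$

**Supports and variances.** Let $h=\lceil40/\theta^2\rceil\le50/\theta^2$, so that $2kmh\le S$. Inside $\mathcal I$ choose the following disjoint sets:

- $m$ *suspects*, labelled $1,\dots,m$;
- $(2k-1)m$ *groups* of $h$ indices, of which one is assigned the level $0$, another $m-1$ the level $x_*$, and $2m$ each of the levels $x_1,\dots,x_q$;
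- as many *fillers* as are needed for the fillers and the groups of nonzero level to contain $S-1$ indices in total.

This uses $S-1+m+h\le2S$ indices. For a suspect $s$, let $\Lambda_s$ consist of $s$, the groups of nonzero level and the fillers. Give $s$ the variance $x_*$, each group member the level of its group, and each filler the variance $1$. All variances on $\Lambda_s$ lie in $[R^{-2},1]$.

For each group $\mathcal G$ put $u_{\mathcal G}=h^{-1/2}\sum_{j\in\mathcal G}e_j$. Let $W$ be the span of these vectors, and let $V=\operatorname{span}(e_1,\dots,e_m)\oplus W$, which has dimension $2km$. The vectors $e_1,\dots,e_m$ and $u_{\mathcal G}$ are eigenvectors of $\sum_{j\in\Lambda_s}\sigma_j^2e_je_j^\star$. The restriction of this matrix to $V^\perp$ does not depend on $s$.

**The synthesis dictionary.** Let $\Delta$ be a diagonal matrix on $\mathbb R^{2km}$ with the following orthonormal eigenbasis:

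- a vector $b_{i,x}$ with eigenvalue $x$, for every suspect $i$ and every level $x$;
- $m$ further vectors with eigenvalue $x_j$, for every $1\le j\le q$.

Define orthonormal vectors
$$v_s=\sum_x\sqrt{\nu_1(x)}\,b_{s,x},\qquad v_i=\sum_x\sqrt{\nu_0(x)}\,b_{i,x}\quad(i\ne s).$$
Let $O:\mathbb R^{2km}\to V$ be a uniformly random isometry subject to $Ov_i=e_i$ for all suspects $i$.

We define an orthogonal map $\Omega$ of $\mathbb R^d$. It is the identity on $V^\perp$, and
$$\Omega e_s=Ob_{s,x_*},\qquad\Omega e_i=Ob_{i,0}\quad\text{for the other suspects } i.$$
Among the unused basis vectors, one has eigenvalue $0$, another $m-1$ have eigenvalue $x_*$, and $2m$ have each eigenvalue $x_j$, $j\ge1$. We may therefore match them with the groups level by level, and put $\Omega u_{\mathcal G}=Ob$ when $b$ is matched with $\mathcal G$. Finally, set $\mathbf\Phi=\Omega\mathbf E$.

**The model belongs to $\mathcal M$.** By (5.4), $\delta_{S+1}(\mathbf\Phi)\le\delta$. For a suspect $i$ we have $\langle\varphi_i,e_i\rangle=\cos\vartheta$, because $\nu_0(0)=\nu_1(x_*)=\cos^2\vartheta$. Hence $\angle(\varphi_i,\psi_i)\le\vartheta+\delta/2\le\theta$.

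If the projection of a unit vector onto $V$ has length $\zeta$, then $\Omega$ moves it by an angle of at most $2\arcsin\zeta\le\pi\zeta$. For $j\in\mathcal I$ other than a suspect, $e_j$ has $\zeta\le h^{-1/2}$, so $\angle(\varphi_j,\psi_j)\le\theta/2+\delta/2\le\theta$. For $j\notin\mathcal I$, the vector $e_j=\psi_j$ has $\zeta\le\delta'/\sqrt{1-\delta'}$, so the angle is at most $\delta\le\theta$.

**What the estimator sees.** The covariance $\Gamma$ is the direct sum of $O\Delta O^\star$ on $V$ and a matrix on $V^\perp$ which depends on neither $s$ nor $O$. The $V$-component of $Y$ therefore has the law of $OX$, where the $N$ columns of $X$ are independent $\mathcal N(0,\Delta)$ vectors, independent of $O$. Put
$$a_i=X^\star v_i,\qquad\mathcal D=(a_1,\dots,a_m,X^\star X).$$
The row $e_i^\star Y$ is $a_i^\star$. Given $X$, the $W$-component of $Y$ is uniformly distributed among the matrices with Gram matrix $X^\star X-\sum_ia_ia_i^\star$. Hence $Y$ can be simulated from $\mathcal D$ by a random procedure that does not involve $s$.

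Let $F_s(\mathcal D)$ be the probability that the estimator outputs $\Lambda_s$ when it is applied to the simulated data. Then $\sum_sF_s\le1$. Write $\mathbb E_s$ for expectation under hypothesis $s$, and $\mathbb E_0$ for expectation when all the $v_i$ are built from $\nu_0$. Some suspect $s$ satisfies $\mathbb E_0F_s\le1/m$.

**Conclusion.** Fix this $s$. The rows of $X$ along the $b_{i,x}$ with $i\ne s$ enter $\mathcal D$ in the same way under $\mathbb E_0$ and $\mathbb E_s$, and are independent of the other rows. Averaging $F_s$ over them leaves a function of $a_s$ and of the Gram matrix of the remaining rows. This pair has the law of $(a(0),G)$ under $\mathbb E_0$ and that of $(a(1),G)$ under $\mathbb E_s$.

Apply Proposition 5.3 with $r=\lfloor\log m\rfloor$. If $c$ is small enough,
$$(\mathbb E_sF_s)^{1/r}\le e^{-1}+\sqrt2\,(C\sqrt c)^k\le e^{-1/2}.$$
Thus $\mathbb E_sF_s\le e^{-r/2}\le2/\sqrt m$. This is the probability of success averaged over $O$, so the same bound holds for at least one $O$. $\square$

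### 5.5 Proof of Theorem 3.1

Take $\rho=\sqrt{1+\delta}$. By (2.1), throughout $\mathcal M$ the right side of (4.3) is at least
$$\cos\theta\,\sin\min\Big\{\frac\pi2,\,k\arcsin\frac1{R\sqrt{1+\delta}}\Big\}-\frac{\delta+\sqrt{1+\delta}\,\sin\theta}{\sqrt{1-\delta}}-6\delta. \tag{5.5}$$
The inequality $R<R_k$ means $k\arcsin(1/R)>\alpha$, so (5.5) is positive at $\delta=0$. It therefore stays above some $\gamma(\theta,R)>0$ for small $\delta$. Theorem 4.2 with $\varepsilon=1/S$, for which $L=O(\log S)$, gives (a).

Since $R>R_{k-1}$, we have $\vartheta<\theta$. Choose $\delta_0\le\theta-\vartheta$. Theorem 5.1 then applies with $m$ proportional to $S$, and gives (b). $\square$

### 5.6 Proof of Theorem 3.2

Implied constants here depend on $\theta$ and $B$. Note that $S^{1/\lambda}=S/N\ge\log^2S$, so $\lambda=o(\log S)$. Also $\theta\le\alpha\le\frac\pi2\tan\theta\le2\theta$.

(a) Let $k=\lceil4\theta R\rceil$. For $\delta\le1/2$, the minimum in (5.5) is at least $\min\{\pi/2,3\theta\}>\alpha$. For small $\delta_0$ we can thus take $\gamma=\gamma(\theta)$, and $L=O(\log S)$ when $\varepsilon=1/S$.

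If $k=1$, then (4.4) follows from $N\ge\sqrt S$. Otherwise $k\le8\theta R\le\lambda/4$. In that case $C^kL=S^{o(1)}$ and
$$kS^{1-1/k}L^{1/k}=O\big(\log^2S\cdot S(N/S)^4\big)=o(N).$$
So (4.4) holds for large $S$, and Theorem 4.2 applies.

(b) Let $k=\lceil4\lambda\rceil$. Then
$$(k-1)\arcsin(1/R)\le\frac{2\pi\lambda}R\le\frac\theta2 .$$
Hence $R\ge R_{k-1}$ and $\vartheta\le\theta/2$, and we may take $\delta_0\le\theta/2$. For large $S$ we have $S/\log S\le m\le S$, and so
$$m^{1-1/k}\ge\frac S{\log S}\Big(\frac NS\Big)^{1/4}\ge N\sqrt{\log S}.$$
Theorem 5.1 applies, and $2/\sqrt m\le S^{-1/3}$ for large $S$. $\square$

## 6 Conclusions and Outlook

With an imprecise dictionary, additional channels do buy dynamic range, in steps located at $R_k=1/\sin(\alpha/k)$. The greedy algorithms stay on the first step because they use only the sizes of the correlations. Climbing further requires the inner products between channels, and Chebyshev thresholding uses these optimally up to a constant factor in $N$.

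Our results have limits. They are average case in the coefficients but worst case in the mismatch, and the algorithm is analysed without additive noise and with a known upper bound on the scale. We have not determined the affordable range for $S/\log^2S<N<S$. Finally, the lower bound moves every atom a little but a large subspace a lot. If the mismatch is small in operator norm, the cost may be lower, and finding it remains open.

## A Proof of Lemma 2.1

We use standard moment bounds. If $Q\sim\chi^2_f$ and $1\le r\le f$, then $\|Q-f\|_{L^r}\le C\sqrt{rf}$. If $g\in\mathbb R^n$ is standard Gaussian, then $\big\|\|g\|_2\big\|_{L^r}\le C\sqrt{n+r}$.

(a) By rotation invariance, let $v$ be the first basis vector. Conditioning on the first column of $Z$ shows that $Dv$ has the law of $(1-Q/m,\ \sqrt Q\,g/m)$, where $Q\sim\chi^2_m$ and the standard Gaussian vector $g\in\mathbb R^{n-1}$ are independent. Both bounds follow.

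(b) Since $D$ is symmetric, polarisation reduces the claim to $u=v$. By [14, Theorem 3.2.12], $u^\star(Z^\star Z)^{-1}u=1/Q$ with $Q\sim\chi^2_f$ and $f=m-n+1\ge m/2$. Thus $u^\star Du=(f-2-Q)/Q$. Moreover,
$$\mathbb EQ^{-2r}=\prod_{j=1}^{2r}(f-2j)^{-1}\le(4/m)^{2r}.$$
The Cauchy-Schwarz inequality gives $\|u^\star Du\|_{L^r}\le\frac4m\|f-2-Q\|_{L^{2r}}\le C\sqrt{r/m}$. $\square$

## References

[1] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

[2] D. Chételat and M. T. Wells. The middle-scale asymptotics of Wishart matrices. *Ann. Statist.*, 47, 2019.

[3] J. Ding, L. Chen, and Y. Gu. Performance of orthogonal matching pursuit for multiple measurement vectors. arXiv:1109.6390, 2011.

[4] Y. C. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inform. Theory*, 56, 2010.

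[5] M. Fanizza, R. O'Donnell, and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680, 2026.

[6] P. Feng and Y. Bresler. Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. In *Proc. ICASSP*, 1996.

[7] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst. Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms. IRISA report PI 1848, 2007, whose numbering we use; *J. Fourier Anal. Appl.*, 14:655–687, 2008.

[8] L. R. Haff. An identity for the Wishart distribution with applications. *J. Multivariate Anal.*, 9, 1979.

[9] M. Herman and T. Strohmer. General deviants: an analysis of perturbations in compressed sensing. *IEEE J. Sel. Topics Signal Process.*, 4:342–349, 2010.

[10] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 45, 2017.

[11] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

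[12] K. Lee, Y. Bresler, and M. Junge. Subspace methods for joint sparse recovery. *IEEE Trans. Inform. Theory*, 58, 2012.

[13] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[14] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[15] M.-C. Pali, S. Ruetz, and K. Schnass. Average performance of OMP and thresholding under dictionary mismatch. *IEEE Signal Process. Lett.*, 29, 2022.

[16] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47, 2019.
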